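# When does the larger causal tail coefficient point from cause to effect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that one stationary time series drives another, and that the causal tail coefficient is estimated in both directions. We ask for which noise distributions the larger estimate belongs to the true direction. Under Weibull-type noise both coefficients can equal one. The comparison is then decided by their speeds of convergence, which we determine. It is correct in every first-order autoregression with non-negative coefficients if and only if the noise has balanced tails of Weibull shape two, as the Gaussian does. For every other Weibull-type law and every extremal delay, some first-order model is oriented wrongly with probability tending to one. In Gaussian models of order $q$, with delay $q$, correctness is guaranteed exactly when the autoregressive coefficients of the cause sum to at most $\sqrt{(q+1)/(2q)}$. We also give a ratio of two coefficients that orients every first-order model, whatever the Weibull shape.

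**Keywords:** Granger causality, causal tail coefficient, Weibull-type tails, large deviations, extremal delay

## 1 Introduction

Causal discovery from observational data needs an asymmetry between cause and effect. In time series, temporal order provides one (Granger, 1969; Sims, 1972). In linear structural models, the shape of the noise provides another, and Gaussian noise is the exceptional case in which it disappears (Shimizu et al., 2006). The causal tail coefficient looks for the asymmetry in extreme events. It was introduced by Gnecco et al. (2021) and adapted to time series by Bodik et al. (2021).

The theory of this coefficient concerns its limit under heavy tails. A data analyst, however, obtains two numbers, one for each direction, whatever the tails are. It is tempting to read the larger as the causal one, and to expect that the worst consequence of light tails is a tie. This paper asks for which noise distributions that reading is justified, and whether it can be systematically wrong. Within the Weibull class, which contains most standard light-tailed laws, we find that only Gaussian-type tails make it safe in all first-order models.

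Section 2 defines the relevant exponent and states this characterization. Section 3 treats weak causal links, higher orders and a remedy. Section 4 transfers the results to the usual estimator. Appendix A collects auxiliary results, and Appendix B contains the proofs of the theorems.

### 1.1 Existing work on the causal tail coefficient

Let $(\mathbf X,\mathbf Y)$ be stationary, with continuous marginal distribution functions $F_X,F_Y$. For a finite non-empty window $W\subset\mathbb Z$, put
$$
\Gamma_{\mathbf X\to\mathbf Y}(W;u)=\mathbb E\Big[\max_{j\in W}F_Y(Y_j)\,\Big|\,F_X(X_0)>u\Big].
$$
The coefficient of Bodik et al. (2021), with extremal delay $p$, is the limit as $u\to1$ for $W=\{0,\dots,p\}$. In non-negative autoregressions with regularly varying noise, they show that it equals one in the causal direction and is smaller in a non-causal direction.

For Gaussian noise they note that both limits equal one, and that in their simulations the causal estimate approaches one faster. They leave open whether this is general (their Section 4.2). Theorem 4 below shows that it is not, and gives the boundary.

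Leimenstoll and Schienle (2026) base tests on the difference of the two coefficients, for regularly varying noise with unequal tail indices. Bücher and Krali (2026) prove a central limit theorem for the estimator from independent observations, under general conditions on the copula. Its variance vanishes when the coefficient equals one, so it does not order the two estimates in our situation. Bodik and Pasche (2024) accommodate light tails with a different coefficient, which also conditions on the past of $\mathbf Y$. To our knowledge, none of this work determines which of two coefficients tending to one does so faster.

### 1.2 Motivating example and the main idea

With independent standard Gaussian noise, let
$$
X_t=0.95X_{t-2}+\varepsilon_t^X,\qquad Y_t=X_{t-1}+X_{t-2}+\varepsilon_t^Y. \tag{1}
$$
Here $\mathbf X$ causes $\mathbf Y$, with no feedback and no confounder. Nevertheless, for every delay $p\ge1$, the estimate for $\mathbf Y\to\mathbf X$ is the larger one with probability tending to one. The series $\mathbf X$ consists of two independent interleaved chains. A large $X_0$ concerns only one of them, whereas a large $Y_0$ raises both and gives the maximum two chances.

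To analyse such examples, take an independent copy $Y'$ of $Y_0$ and write
$$
1-\Gamma_{\mathbf X\to\mathbf Y}(W;u)=\mathbb P\Big(\max_{j\in W}Y_j<Y'\,\Big|\,F_X(X_0)>u\Big).
$$
This probability is governed by the cheapest configuration of the noise that makes $X_0$ large and keeps the window below $Y'$. Describing joint tails by such minimizations is a known device (Nolde, 2014; de Valk, 2016), and the resulting exponent is a directional relative of the coefficient of Ledford and Tawn (1996). Our task is to compare the minima for the two directions.

### 1.3 Preliminaries and notation

We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The innovations are indexed by $\mathcal I=\{X,Y\}\times\mathbb Z$. For vectors on $\mathcal I$, the usual pairing is $\langle\cdot,\cdot\rangle$ and the $\ell^r$ norm is $\|\cdot\|_r$. A *configuration* is a finitely supported vector on $\mathcal I$. For non-negative weights $w$, we put $|w|=\sum_jw_j$.

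The window $\{0,\dots,p\}$ is abbreviated to $p$. Every quantity indexed by $\mathbf X\to\mathbf Y$ is also defined with the two series exchanged. Theorems 1 and 6, Lemmas 1 and 2, and Proposition 1 hold in both directions, with the same proofs.

## 2 The causal tail exponent

### 2.1 Models

**Definition 1 (Weibull-type noise).** Let $\nu\in(0,\infty)$ and $\omega\in[0,\infty)$. A random variable $\varepsilon$ with a continuous distribution function is of type $(\nu,\omega)$ if $\Lambda(x)=-\log\mathbb P(\varepsilon>x)$ is finite and, as $x\to\infty$,
$$
\frac{\Lambda(tx)}{\Lambda(x)}\to t^\nu\quad(t>0),\qquad \frac{-\log\mathbb P(\varepsilon<-x)}{\Lambda(x)}\to\omega^{-\nu}\in(0,\infty].
$$

Thus $\nu$ is the Weibull shape, and $\omega$ is the scale of the lower tail relative to the upper one. Gaussian noise has type $(2,1)$, and half-normal noise has type $(2,0)$. Laplace and logistic noise have type $(1,1)$. Exponential, gamma and Gumbel noise have type $(1,0)$.

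**Definition 2 (Weibull-type VAR model).** A $\mathrm{wVAR}(q)$ model is the stationary solution of
$$
X_t=\sum_{i=1}^q\alpha_iX_{t-i}+\varepsilon_t^X,\qquad
Y_t=\sum_{i=1}^q\beta_iY_{t-i}+\sum_{i=1}^q\delta_iX_{t-i}+\varepsilon_t^Y,
$$
where

- all innovations are iid of type $(\nu,\omega)$;
- $\alpha_i,\beta_i,\delta_i\ge0$, and some $\delta_i$ is positive;
- $A:=\sum_i\alpha_i<1$ and $\sum_i\beta_i<1$.

The *order of the cause* is the least $\ell\ge1$ such that $\alpha_i=0$ for all $i>\ell$.

In these models $\mathbf X$ causes $\mathbf Y$, and not conversely. The causal representation
$$
X_t=\sum_{i\ge0}a_i\varepsilon^X_{t-i},\qquad Y_t=\sum_{i\ge0}b_i\varepsilon^Y_{t-i}+\sum_{i\ge0}d_i\varepsilon^X_{t-i}
$$
has non-negative, geometrically decaying coefficients. They satisfy $a_0=1$, $a_i\le A$ for $i\ge1$, $d_0=0$ and $d_j\ge\delta_j$.

Let $r=\nu/(\nu-1)$ if $\nu>1$, and $r=\infty$ otherwise. Write
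$$
X_t=N_X\langle x_t,\varepsilon\rangle,\qquad Y_t=N_Y\langle y_t,\varepsilon\rangle,\qquad\|x_t\|_r=\|y_t\|_r=1,
$$
with constants $N_X,N_Y>0$. The *cost* of a configuration $v$ is
$$
H(v)=\sum_{i\in\mathcal I}h(v_i),\qquad h(t)=t_+^\nu+(t_-/\omega)^\nu.
$$
For $\omega=0$, this means $h(t)=t^\nu$ for $t\ge0$ and $h(t)=\infty$ for $t<0$.

Let $z$ be any of the vectors $x_t,y_t$. Hölder's inequality, or $\|v\|_1\le\|v\|_\nu$ when $\nu\le1$, gives
$$
\langle z,v\rangle\le H(v)^{1/\nu},\qquad \inf\{H(v):\langle z,v\rangle\ge a\}=a^\nu\quad(a>0). \tag{2}
$$
The infimum is approached by non-negative configurations carried by the support of $z$.

### 2.2 Causal direction

**Definition 3.** The *causal tail exponent* is
$$
\kappa_{\mathbf X\to\mathbf Y}(W)=\inf\Big\{H(v)+\max_{j\in W}\langle y_j,v\rangle_+^\nu:\ \langle x_0,v\rangle\ge1\Big\}-1,
$$
where $v$ ranges over configurations.

By (2), the exponent lies in $[0,1]$. It is non-decreasing in $W$.

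**Theorem 1.** *In every $\mathrm{wVAR}(q)$ model and for every window $W$,*
$$
1-\Gamma_{\mathbf X\to\mathbf Y}(W;u)=(1-u)^{\kappa_{\mathbf X\to\mathbf Y}(W)+o(1)},\qquad u\to1.
$$

We call a model *correctly oriented* at delay $p$ if $\kappa_{\mathbf X\to\mathbf Y}(p)>\kappa_{\mathbf Y\to\mathbf X}(p)$, and *reversed* if the opposite strict inequality holds. Section 4 shows that the two estimates are then ordered accordingly, with probability tending to one. The following is our main result.

**Theorem 2.** *Fix a noise distribution of type $(\nu,\omega)$ and a delay $p\ge1$.*

1. *If $(\nu,\omega)=(2,1)$, every $\mathrm{wVAR}(1)$ model is correctly oriented at delay $p$.*
2. *If $(\nu,\omega)\ne(2,1)$, some $\mathrm{wVAR}(1)$ model is reversed at delay $p$.*

Both theorems are proved in Appendix B. The idea behind Theorem 2 is that the two exponents differ for two reasons. One is temporal order, which favours the cause. The other is the geometry of the cost $H$, which can favour either series. A symmetric quadratic cost treats two unit vectors alike, so in first-order models only temporal order remains. For any other cost, there are models in which the geometry prevails. This recalls the characterization of inner product spaces by symmetry of orthogonality (James, 1947), although we do not use that result.

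For $\nu>1$, computations are easier in a dual form. Put $h^*(t)=t_+^r+(\omega t_-)^r$ and $H^*(z)=\sum_ih^*(z_i)$, and define the *gain*
$$
G_{\mathbf X\to\mathbf Y}(W)=1-\min_{w\ge0}\Big\{H^*\Big(x_0-\sum_{j\in W}w_jy_j\Big)+|w|^r\Big\}. \tag{3}
$$

**Lemma 1.** *If $\nu>1$, then $1+\kappa_{\mathbf X\to\mathbf Y}(W)=(1-G_{\mathbf X\to\mathbf Y}(W))^{1-\nu}$. The gain is positive if $x_0$ and some $y_j$, $j\in W$, have a common positive coordinate.*

Exponents and gains are therefore ordered in the same way. Also, $G_{\mathbf X\to\mathbf Y}(p)>0$ for $p\ge q$, since $x_0$ and $y_j$ are both positive at $(X,0)$ when $\delta_j>0$.

## 3 Properties and extensions

### 3.1 Weak causal links

For tails lighter than Gaussian, reversal needs no special choice of model.

**Theorem 3.** *Consider a $\mathrm{wVAR}(q)$ model with $\nu>1$ and $A>0$, and replace each $\delta_i$ by $\gamma\delta_i$. As $\gamma\downarrow0$, uniformly in $p\ge q$,*
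$$
\kappa_{\mathbf X\to\mathbf Y}(p)\asymp\gamma^{\nu},\qquad\kappa_{\mathbf Y\to\mathbf X}(p)\asymp\gamma^{\nu/(\nu-1)}.
$$
*Hence, for all small $\gamma$ and all $p\ge q$, the model is correctly oriented if $\nu<2$ and reversed if $\nu>2$.*

Here $\asymp$ means that the ratio is bounded away from zero and infinity. The two powers coincide exactly at the Gaussian shape.

### 3.2 Higher orders under Gaussian-type tails

For type $(2,1)$, Lemma 1 gives $G=\kappa/(1+\kappa)$. Optimizing over $|w|$ in (3) yields
$$
G_{\mathbf X\to\mathbf Y}(W)=\max\Big\{\frac{\langle x_0,z\rangle^2}{1+\|z\|_2^2}:\ z\in\operatorname{conv}(y_j:j\in W)\Big\}. \tag{4}
$$
The inner products between the $x_t$ and $y_t$ are now ordinary correlations. The denominator rewards a target series whose values in the window are weakly correlated. A cause of order $\ell$ can supply $\ell$ such values.

**Theorem 4.** *Let the noise have type $(2,1)$, and let $p\ge q$.*

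1. *Every $\mathrm{wVAR}(q)$ model whose cause has order $\ell$ satisfies*
$$
G_{\mathbf Y\to\mathbf X}(p)\le\frac{2\ell}{\ell+1}\,A^2\,G_{\mathbf X\to\mathbf Y}(p). \tag{5}
$$
*It is correctly oriented whenever $A\le\sqrt{(\ell+1)/(2\ell)}$.*

2. *For $\ell=p=q$ and each $A\in(0,1)$, the constant in (5) is best possible. In particular, for each $A\in\big(\sqrt{(q+1)/(2q)},1\big)$, some model with this value of $A$ is reversed at delay $q$.*

The threshold equals $1$ for a first-order cause and about $0.866$ for a second-order cause, and it decreases to $1/\sqrt2$. It does not involve the dynamics of $\mathbf Y$ or the strength of the link. The next example shows that a longer delay need not cure a reversal.

**Example 1.** Take model (1) with $\alpha\in(0,1)$ in place of $0.95$, and let $p\ge1$. Then $\langle x_0,x_i\rangle$ equals $\alpha^{|i|/2}$ for even $i$ and zero for odd $i$. With $K=3-\alpha^2$, the part of $y_j$ on the $X$-coordinates is $K^{-1/2}(x_{j-1}+x_{j-2})$.

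For $z$ in (4), this part is $K^{-1/2}(z_e+z_o)$, where $z_e$ and $z_o$ are convex combinations of even-indexed and odd-indexed $x_i$. Put $t=\langle x_0,z_e\rangle\le1$. For even $i$ we have $\langle x_1,x_{i\pm1}\rangle\ge\alpha\langle x_0,x_i\rangle$. Hence $\|z_e\|_2\ge t$ and $\|z_o\|_2\ge\alpha t$, so
$$
G_{\mathbf X\to\mathbf Y}(p)\le\max_{0\le t\le1}\frac{t^2}{K+(1+\alpha^2)t^2}=\frac14.
$$
In the other direction, the choice $z=(x_0+x_1)/2$ gives
$$
G_{\mathbf Y\to\mathbf X}(p)\ge\frac{2\alpha^2}{3(3-\alpha^2)}.
$$
If $\alpha^2>9/11$, the model is therefore reversed at every delay $p\ge1$. For $\alpha=0.95$ we obtain $\kappa_{\mathbf X\to\mathbf Y}(p)\le1/3$ and $\kappa_{\mathbf Y\to\mathbf X}(p)>0.4$.

### 3.3 A comparison that cannot be reversed

The failures above arise when windows of two different series are compared. We can instead ask how much the future of the target series adds to its past. This borrows the idea of the test of Sims (1972), and it is akin to time-reversed Granger causality (Winkler et al., 2016). Fix $m\ge0$ and $p\ge1$, and put
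$$
W_0=\{-m,\dots,0\},\qquad W_1=\{-m,\dots,p\},\qquad
\Delta_{\mathbf X\to\mathbf Y}=\kappa_{\mathbf X\to\mathbf Y}(W_1)-\kappa_{\mathbf X\to\mathbf Y}(W_0)\ge0.
$$

**Theorem 5.** *Let $m\ge\ell-1$ and $p\ge q$. In every $\mathrm{wVAR}(q)$ model, $\Delta_{\mathbf Y\to\mathbf X}=0$. Moreover, $\Delta_{\mathbf X\to\mathbf Y}>0$ in each of the following cases:*

1. *$\ell=1$, for every type $(\nu,\omega)$;*
2. *$\nu\le1$;*
3. *$\nu=2$ and $\omega\le1$, or $1<\nu\le2$ and $\omega=0$.*

This covers every model in Theorem 2. It also covers all orders for each distribution named after Definition 1, and hence Example 1. For a first-order cause we may take $m=0$, so only the original coefficients with delays $0$ and $p$ are needed.

## 4 Estimation

### 4.1 Non-parametric estimator

Suppose that we observe the series at times $1,\dots,n$. Let $S_k$ contain the times of the $k$ largest values of $\mathbf X$, and let $\hat F_Y$ be the empirical distribution function of $\mathbf Y$. The estimator of Bodik et al. (2021), written for a general window, is
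$$
\hat\Gamma_{\mathbf X\to\mathbf Y}(W)=\frac1k\sum_{\substack{t\in S_k\\ t+W\subset\{1,\dots,n\}}}\max_{j\in W}\hat F_Y(Y_{t+j}).
$$
The expectation in Theorem 1 is driven by rare configurations, which a sample need not contain. The next theorem shows that the choice $k=\lfloor\sqrt n\rfloor$ of those authors is always large enough.

**Theorem 6.** *Let $k/n\to0$ and $\liminf\log k/\log n\ge1/2$. In every $\mathrm{wVAR}(q)$ model and for every window $W$,*
$$
\frac{\log\big(1-\hat\Gamma_{\mathbf X\to\mathbf Y}(W)\big)}{\log(k/n)}\xrightarrow{\ \mathbb P\ }\kappa_{\mathbf X\to\mathbf Y}(W).
$$

Applying it to each direction and window gives the following.

**Consequence 1.** *For such $k$, the probability of $\hat\Gamma_{\mathbf X\to\mathbf Y}(p)>\hat\Gamma_{\mathbf Y\to\mathbf X}(p)$ tends to one in correctly oriented models. In reversed models, the probability of the opposite strict inequality tends to one. In the three cases of Theorem 5, the ratio $(1-\hat\Gamma(W_1))/(1-\hat\Gamma(W_0))$ is smaller in the causal direction with probability tending to one.*

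### 4.2 Comparison with published simulations

The Gaussian experiment in Section 4.2 of Bodik et al. (2021) uses $p=2$ and
$$
X_t=0.5X_{t-1}+\varepsilon_t^X,\qquad Y_t=0.5Y_{t-1}+\delta X_{t-2}+\varepsilon_t^Y.
$$
The cause has order one, so Theorem 4 explains the asymmetry they observed.

The exponents can be computed exactly. The correlations of $X_0$ with $Y_0,Y_1,Y_2$ are $\varrho/4,\varrho/2,\varrho$, where $\varrho^2=16\delta^2/(9+20\delta^2)$. If $z$ in (4) gives weight $\pi$ to $y_2$, then $\langle x_0,z\rangle\le\varrho(1+\pi)/2$ and $\|z\|_2\ge\pi$. Thus $G_{\mathbf X\to\mathbf Y}(2)=\varrho^2/2$. Theorem 5 gives $G_{\mathbf Y\to\mathbf X}(2)=G_{\mathbf Y\to\mathbf X}(0)=\varrho^2/32$. Therefore
$$
\kappa_{\mathbf X\to\mathbf Y}(2)=\frac{8\delta^2}{9+12\delta^2},\qquad\kappa_{\mathbf Y\to\mathbf X}(2)=\frac{\delta^2}{18+39\delta^2}.
$$

Take $\delta=0.9$ and $k=\sqrt n$, and let $n$ grow from $10^2$ to $10^4$. The leading powers predict that the two values of $1-\hat\Gamma$ are multiplied by $0.45$ and $0.96$. The reported means give $0.33$ and $0.94$.

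## 5 Conclusion

Under light tails, an asymmetry between the two causal tail coefficients can be systematic and still point from effect to cause. Among Weibull-type laws, only Gaussian-type tails exclude this in all first-order models. At higher orders, even they need a bound on the persistence of the cause. Comparing two windows of the same series removes reversals on the scale of exponents.

Two questions remain. We have shown that the threshold in Theorem 4 is sharp only for $p=q$, and it may be larger for longer delays. For causes of higher order, we have proved $\Delta_{\mathbf X\to\mathbf Y}>0$ only for the types listed in Theorem 5.

## Appendix A. Auxiliary propositions

Fix a model and a window $W$. Let $L\to\infty$, and choose $s=s(L)$ with $\Lambda(s)=L$. Put
$$
\Phi(v)=\Big(\langle x_0,v\rangle,\ \langle y_0,v\rangle,\ \max_{j\in W}\langle y_j,v\rangle\Big),\qquad
U_t=\frac1s\Big(\frac{X_t}{N_X},\ \frac{Y_t}{N_Y},\ \max_{j\in W}\frac{Y_{t+j}}{N_Y}\Big).
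$$
Then $U_0=\Phi(\varepsilon/s)$. Distances in $\mathbb R^3$ are taken in the maximum norm.

In the *population case*, $Q$ is the law of $U_0$. In the *sample case*, $Q$ is the empirical law of $U_1,\dots,U_n$, we assume $\liminf(\log n)/L\ge2$, and $o(1)$ is understood in probability.

**Proposition 1.**

1. *Let $B$ be a Borel set, $\eta>0$ and $c\in\mathbb R$. If $H(v)\ge c$ for every configuration with $\operatorname{dist}(\Phi(v),B)\le\eta$, then $Q(B)\le e^{-L(c-o(1))}$.*
2. *Let $O$ be open, and let $v$ be a configuration with $\Phi(v)\in O$ and $H(v)<\infty$. In the sample case, assume $H(v)<2$. Then $Q(O)\ge e^{-L(H(v)+o(1))}$.*

*Proof.* We begin with the population case. Definition 1 gives the logarithmic asymptotics of both tails of a single variable $\varepsilon/s$. Taking differences gives those of intervals. Hence $\varepsilon/s$ satisfies the large deviation principle with speed $L$ and good rate function $h$. By independence, any finite family of scaled innovations satisfies it with rate function $H$ (Dembo and Zeitouni, 1998, Section 4.2).

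Enumerate the innovations entering $U_0$ as $\varepsilon_1,\varepsilon_2,\dots$, in order of decreasing time. There are $C$ and $\rho\in(0,1)$ such that
$$
|\Phi(v)-\Phi(v')|\le C\sum_l\rho^{2l}|v_l-v'_l|.
$$
Potter's bound gives $\Lambda(st)\ge t^{\nu/2}L/2$ for large $s$ and all $t\ge1$. Since $\omega<\infty$, it follows that $\mathbb P(|\varepsilon|>st)\le2\exp(-c_0t^{\nu/2}L)$ for some $c_0>0$. The event $E_N=\{|\varepsilon_l|\le s\rho^{-l}\text{ for all }l>N\}$ therefore satisfies
$$
\limsup L^{-1}\log\mathbb P(E_N^c)\le-c_0\rho^{-N\nu/2}.
$$
On $E_N$, deleting the innovations with $l>N$ moves $U_0$ by at most $C\rho^N/(1-\rho)$.

For part 1, take $N$ so large that this distance is below $\eta$ and $c_0\rho^{-N\nu/2}>c$. Then apply the finite-dimensional upper bound to the closed set $\{v\in\mathbb R^N:\operatorname{dist}(\Phi(v),B)\le\eta\}$.

For part 2, choose a ball of radius $2\eta$ about $\Phi(v)$ inside $O$. Take $N$ so large that the distance is below $\eta$ and that the first $N$ coordinates include all non-zero coordinates of $v$ that affect $\Phi$. Apply the finite-dimensional lower bound to the preimage of the open ball of radius $\eta$. The event $E_N$ is independent of the first $N$ innovations and has probability tending to one, which proves the claim.

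In the sample case, part 1 follows from stationarity and Markov's inequality. For part 2, take a Lipschitz function $f$ with $0\le f\le\mathbf 1_O$ and $f=1$ near $\Phi(v)$. By the population case,
$$
\mu:=\mathbb Ef(U_0)\ge e^{-L(H(v)+o(1))}.
$$
Deleting from $U_t$ the innovations that enter $U_0$ makes it independent of $U_0$. For $s\ge1$, this changes $U_t$ by at most $C_1\rho_1^t$ in $L^1$, with constants $C_1$ and $\rho_1<1$. Thus $\operatorname{cov}(f(U_0),f(U_t))\le\min(\mu,C_2\rho_1^t)$ for $t\ge0$. Summing over $t$,
$$
\mu^{-2}\operatorname{var}\Big(\int f\,dQ\Big)\le\frac{C_3(1+|\log\mu|)}{n\mu}\to0,
$$
because $H(v)<2$ and $n\ge e^{(2-o(1))L}$. By Chebyshev's inequality, $Q(O)\ge\mu/2$ with probability tending to one. ∎

**Lemma 2.** *Let $\nu\le1$, $j\in W$ and $0<\lambda\le c$. If all entries of $z=x_0-\lambda y_j$ satisfy $(z_i)_+\le c$ and $\omega(z_i)_-\le c$, then $1+\kappa_{\mathbf X\to\mathbf Y}(W)\ge c^{-\nu}$.*

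*Proof.* Let $v$ have finite cost and $\langle x_0,v\rangle\ge1$. Put $b=\langle y_j,v\rangle_+$. Since $z_iv_i\le c\,h(v_i)^{1/\nu}$,
$$
1\le\langle z,v\rangle+\lambda b\le c\Big(\sum_ih(v_i)^{1/\nu}+b\Big)\le c\,(H(v)+b^\nu)^{1/\nu}.\qquad∎
$$

**Lemma 3.** *For $r\ge2$ and $z\in(0,1)$,*
$$
(1+z)^r-3+3(1-z)^r\ge(1-2z)_+^r+(2^r-3)(1-2z)_-^r,
$$
*with strict inequality if $r>2$.*

*Proof.* Fix $b=1-2z$. For $t\ge b_-$, let $\Psi(t)=(b+3t)^r-3(b+2t)^r+3(b+t)^r$. By convexity,
$$
\Psi'(t)=3r\big[(b+3t)^{r-1}-2(b+2t)^{r-1}+(b+t)^{r-1}\big]\ge0,
$$
strictly if $r>2$ and $t>0$. The two sides of the claim are $\Psi(z)$ and $\Psi(b_-)$, and $z>b_-$. ∎

## Appendix B. Proofs

### Proof of Theorems 1 and 6

Write $\kappa=\kappa_{\mathbf X\to\mathbf Y}(W)$. For Theorem 1, use the population case with $L=-\log(1-u)$. For Theorem 6, use the sample case with $L=\log(n/k)$. The assumption on $k$ gives $\liminf(\log n)/L\ge2$.

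Denote the coordinates of $\mathbb R^3$ by $(\xi,\zeta,V)$, and put $\bar F(b)=Q(\zeta>b)$. Let $\tau$ be an upper quantile satisfying $Q(\xi\ge\tau)=e^{-L}$. It exists because the margins are continuous and the sample almost surely has no ties. By Proposition 1 and (2),
$$
Q(\xi>a)=e^{-L(a^\nu+o(1))},\qquad\bar F(a)=e^{-L(a^\nu+o(1))}\qquad(0<a<2^{1/\nu}). \tag{6}
$$
Hence $\tau=1+o(1)$. Define
$$
D=e^L\int_{\{\xi\ge\tau\}}\bar F(V)\,dQ.
$$
In the population case, $D=1-\Gamma_{\mathbf X\to\mathbf Y}(W;u)$. In the sample case, $D=1-\hat\Gamma_{\mathbf X\to\mathbf Y}(W)$ unless $S_k$ contains one of the boundedly many times whose window leaves the sample. That event has probability tending to zero, since $\tau=1+o(1)$ and $\mathbb P(X_0>N_Xs/2)\to0$.

*Upper bound.* Let $a\in(0,1)$ and $b>0$. By homogeneity in Definition 3, a configuration with $\langle x_0,v\rangle\ge a$ and $\max_j\langle y_j,v\rangle\le b$ costs at least $a^\nu(1+\kappa)-b^\nu$. This bound is continuous in $(a,b)$, so Proposition 1 gives
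$$
Q(\xi\ge a,\,V\le b)\le e^{-L(a^\nu(1+\kappa)-b^\nu-o(1))}.
$$
Split the range of $V$ at the points $(i/N)^{1/\nu}$, $i=1,\dots,N$. Bound $\bar F(V)$ by one on the lowest piece and by (6) on the others. On $\{V>1\}$, use also $Q(\xi\ge\tau)=e^{-L}$. Once $\tau\ge a$, this yields
$$
e^{-L}D\le Ne^{-L(a^\nu(1+\kappa)-1/N-o(1))}+e^{-L(2-o(1))}.
$$
Let $a\uparrow1$ and $N\to\infty$. Since $\kappa\le1$, we obtain $D\le e^{-L(\kappa-o(1))}$.

*Lower bound.* Given $\eta>0$, slightly enlarge a near-minimizer in Definition 3. This produces $v,a,b$ with
$$
\langle x_0,v\rangle>a>1,\qquad b>\max_{j\in W}\langle y_j,v\rangle_+,\qquad H(v)+b^\nu<1+\kappa+\eta.
$$
Once $\tau<a$, Proposition 1 gives
$$
D\ge e^L\,Q(\xi>a,\,V<b)\,\bar F(b)\ge e^{-L(\kappa+\eta+o(1))}.
$$
This settles the population case. It also settles the sample case when $\kappa<1$, because we may then take $1+\kappa+\eta<2$.

It remains to treat the sample case with $\kappa=1$. Each observation of $\mathbf Y$ is the window maximum for at most $|W|$ times in $S_k$. So at least $k/2$ of the window maxima lie below the $\lfloor k/(2|W|)\rfloor$ largest observations. Hence $D\ge\lfloor k/(2|W|)\rfloor/(2n)=e^{-L(1+o(1))}$. ∎

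### Proof of Lemma 1

Let $\mathcal C$ be the convex set of pairs $(v,b)$, where $v$ is a configuration, $b\ge0$ and $H(v)+b^\nu\le1$. By homogeneity,
$$
(1+\kappa)^{-1/\nu}=\sup\{\langle x_0,v\rangle:(v,b)\in\mathcal C,\ \langle y_j,v\rangle-b\le0\text{ for }j\in W\}.
$$
We use Lagrange duality (Luenberger, 1969, Section 8.6): a convex program with a finite value, finitely many inequality constraints and a strictly feasible point has the same value as its dual, and the dual optimum is attained. Here $(0,1)$ is strictly feasible. The supremum therefore equals
$$
\min_{w\ge0}\sup_{(v,b)\in\mathcal C}\Big\{\Big\langle x_0-\sum_jw_jy_j,v\Big\rangle+|w|b\Big\}
=\min_{w\ge0}\Big\{H^*\Big(x_0-\sum_jw_jy_j\Big)+|w|^r\Big\}^{1/r},
$$
by Hölder's inequality and its equality case. Since $\nu/r=\nu-1$, the formula follows.

The function $\lambda\mapsto H^*(x_0-\lambda y_j)+\lambda^r$ equals one at zero. Its right derivative there is $-r\sum_ix_0(i)^{r-1}y_j(i)$, which is negative if the two vectors share a positive coordinate. ∎

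### Proof of Theorem 2

Part 1 is the case $q=1$ of Theorem 4. For $\nu>2$, part 2 follows from Theorem 3. Those theorems are proved below without using Theorem 2. Two cases remain, and in both we write $\alpha,\beta,\delta$ for $\alpha_1,\beta_1,\delta_1$.

**The case $\nu\le1$.** Take $\alpha=\beta=e^{-1/N}$ and $\delta=1$, for an integer $N\ge6$. Then $d_i=i\alpha^{i-1}$, $N_X=1$ and $N_Y=d_N\ge N/e$. With $t=i/N$, the entries of $x_0$ and $y_0$ at $(X,-i)$ are $e^{-t}$ and $te^{1-t}$. Testing Definition 3 with the unit vector at $(X,0)$ gives
$$
\kappa_{\mathbf X\to\mathbf Y}(p)\le(ep/N)^\nu.
$$

For the other direction, put $\lambda=1/(2+2\omega)$ and $c=e^{-\lambda/e}\in(1/2,1)$. On the $X$-coordinates, the entries of $y_0-\lambda x_0$ lie in $[-\lambda,c]$, because $\max_{t\ge0}(et-\lambda)e^{-t}=c$. On the $Y$-coordinates they lie in $[0,e/N]$. Lemma 2 gives
$$
\kappa_{\mathbf Y\to\mathbf X}(p)\ge c^{-\nu}-1>0.
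$$
This bound does not depend on $N$, so the model is reversed for large $N$.

**The case $1<\nu\le2$.** Now $r\ge2$. Write $M=1-G$. We need a model with $M_{\mathbf X\to\mathbf Y}(p)>M_{\mathbf Y\to\mathbf X}(p)$.

*Step 1: a family of models.* Fix $\eta,\vartheta\in(0,1)$. For $\alpha\in(0,1)$, put $\beta=\alpha^{1+r/\eta}$. Then
$$
d_i=\frac{\delta}{\alpha-\beta}\,\alpha^it_i,\qquad t_i=1-\alpha^{ir/\eta}.
$$
Let $\tilde y=(\alpha-\beta)N_Yy_0/(\delta N_X)$, so that $\tilde y(X,-i)=t_i\,x_0(X,-i)$. The part of $\tilde y$ on the $Y$-coordinates is proportional to $1/\delta$. Choose $\delta>0$ so that its $\ell^r$ norm is $\vartheta^{1/r}$.

Let $T_\alpha$ take the value $t_i$ with probability $x_0(X,-i)^r=(1-\alpha^r)\alpha^{ir}$. Then $\|\tilde y\|_r^r=\mathbb ET_\alpha^r+\vartheta$. Put $g(\lambda)=h^*(1-\lambda)+\lambda^r$. Substituting $w_0=\lambda\|\tilde y\|_r$ in (3) gives
$$
M_{\mathbf X\to\mathbf Y}(0)=\min_{\lambda\ge0}\big\{\mathbb Eg(\lambda T_\alpha)+(1+\omega^r)\vartheta\lambda^r\big\}. \tag{7}
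$$
In the other direction, the single weight $w_0=1/(2\|\tilde y\|_r)$ gives
$$
M_{\mathbf Y\to\mathbf X}(p)\le\frac{\mathbb Eh^*(T_\alpha-\frac12)+\vartheta+2^{-r}}{\mathbb ET_\alpha^r+\vartheta}. \tag{8}
$$

*Step 2: the limit $\alpha\uparrow1$.* The recursion for $Y_1$ yields
$$
\|y_1-y_0\|_r\le1-\beta+\frac{\delta N_X}{N_Y}+\frac1{N_Y}
\le1-\beta+(\alpha-\beta)\vartheta^{-1/r}+(1-\beta^r)^{1/r}\to0.
$$
Hence $\max_{0\le j\le p}\|y_j-y_0\|_r\to0$. Minimizers in (3) satisfy $|w|\le1$, and $H^*$ is Lipschitz on bounded subsets of $\ell^r$. It follows that $M_{\mathbf X\to\mathbf Y}(p)-M_{\mathbf X\to\mathbf Y}(0)\to0$.

Since $\mathbb P(1-T_\alpha\le\alpha^{ir/\eta})=\alpha^{ir}$, the variable $1-T_\alpha$ converges in law to a variable $Z$ with density $\eta z^{\eta-1}$ on $(0,1)$. The minimum in (7) may be restricted to $\lambda\le\vartheta^{-1/r}$, where the objective converges uniformly. Thus $M_{\mathbf X\to\mathbf Y}(p)\to m_1$ and the right side of (8) tends to $m_2$, where
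$$
m_1=\min_{\lambda\ge0}\big\{\mathbb Eg(\lambda(1-Z))+(1+\omega^r)\vartheta\lambda^r\big\},\qquad
m_2=\frac{\mathbb Eh^*(\frac12-Z)+\vartheta+2^{-r}}{\mathbb E(1-Z)^r+\vartheta}.
$$
It suffices to find $\eta,\vartheta$ with $m_1>m_2$.

*Step 3: expansion as $(\eta,\vartheta)\to(0,0)$.* For a Lipschitz function $\psi$ on $[0,1]$, dominated convergence gives
$$
\mathbb E\psi(Z)=\psi(0)+\eta\int_0^1\frac{\psi(z)-\psi(0)}z\,z^\eta\,dz
=\psi(0)+\eta\int_0^1\frac{\psi(z)-\psi(0)}z\,dz+o(\eta). \tag{9}
$$

A minimizer $\lambda_*$ for $m_1$ satisfies $\lambda_*^r\,\mathbb E(1-Z)^r\le1$, so eventually $\lambda_*\le2$. On $[0,2]$ the objective converges uniformly to $g$, whose unique minimum is $g(1/2)=2^{1-r}$. Hence $\lambda_*\to1/2$.

Apply the first equality in (9) to $\psi(z)=g(\lambda_*(1-z))$. We have $\psi(0)\ge2^{1-r}$, and the integrands are uniformly bounded. Dominated convergence then gives
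$$
2^rm_1\ge2+\eta\int_0^1\frac{(1+z)^r+(1-z)^r-2}z\,dz+(1+\omega^r)\vartheta+o(\eta+\vartheta).
$$
Applying (9) to the numerator and the denominator of $m_2$ gives
$$
2^rm_2=2+\eta\int_0^1\frac{h^*(1-2z)+1-2(1-z)^r}z\,dz+(2^r-2)\vartheta+o(\eta+\vartheta).
$$
Subtracting,
$$
2^r(m_1-m_2)\ge J\eta+(\omega^r+3-2^r)\vartheta+o(\eta+\vartheta), \tag{10}
$$
where
$$
J=\int_0^1\frac{(1+z)^r-3+3(1-z)^r-h^*(1-2z)}z\,dz.
$$

*Step 4: one of the two coefficients in (10) is positive.* If $\omega^r>2^r-3$, take $\eta=\vartheta^2$ with $\vartheta$ small.

Suppose instead that $\omega^r\le2^r-3$. By Lemma 3, the numerator in $J$ is at least
$$
(2^r-3-\omega^r)(1-2z)_-^r\ge0,
$$
and it is strictly larger if $r>2$. Hence $J>0$ unless $r=2$ and $\omega=1$, which is the excluded type $(2,1)$. Now take $\vartheta=\eta^2$ with $\eta$ small.

In both situations, (10) gives $m_1>m_2$. With these $\eta$ and $\vartheta$, the model of Step 1 is reversed for $\alpha$ close to one. ∎

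### Proof of Theorem 3

Write $y_j=\sigma\bar y_j+n_j$. Here $\bar y_j$ is a unit vector on the $X$-coordinates that does not depend on $\gamma$, and $n_j$ is carried by the $Y$-coordinates. Then $\|n_j\|_r^r=1-\sigma^r$ and $\sigma\asymp\gamma$. Fix $j\le q$ with $\delta_j>0$.

*The causal direction.* Take non-negative configurations $v$ on the $X$-coordinates with $\langle x_0,v\rangle\ge1$ and $H(v)\to1$. For every $t$ we have $\langle y_t,v\rangle\le\sigma H(v)^{1/\nu}$. Hence $\kappa_{\mathbf X\to\mathbf Y}(p)\le\sigma^\nu$.

As in the proof of Lemma 1, there is $c>0$ such that $H^*(x_0-t\bar y_j)\le1-ct$ for small $t\ge0$. For small $\lambda$, therefore,
$$
G_{\mathbf X\to\mathbf Y}(p)\ge c\lambda\sigma-(1+\omega^r)\lambda^r.
$$
Choose $\lambda=c_1\sigma^{\nu-1}$ with a small constant $c_1$. Since $(\nu-1)r=\nu$, this gives $G_{\mathbf X\to\mathbf Y}(p)\ge c_2\sigma^\nu$, with $c_2>0$ independent of $p$.

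*The other direction.* Rescaling the weights in (3) by $\sigma$ gives $G_{\mathbf Y\to\mathbf X}(p)=\sigma^r\bar G(p)$, where $\bar G(p)$ is the gain computed with $\bar y_0$ in place of $y_0$. It does not depend on $\gamma$, and $\bar G(q)\le\bar G(p)\le1$.

Choose $l$ with $\alpha_l>0$, and $t\in\{0,\dots,l-1\}$ such that $l$ divides $t+j$. Then $a_{t+j}>0$ and $d_j>0$, so $x_t$ and $\bar y_0$ are both positive at $(X,-j)$. The derivative argument of Lemma 1 gives $\bar G(q)>0$.

Finally, Lemma 1 shows that $\kappa\sim(\nu-1)G$ as $G\to0$. Both estimates follow. ∎

### Proof of Theorem 4

*The inequality.* Put $\varrho_t=\langle x_t,y_0\rangle=\langle x_0,y_{-t}\rangle$ and $\varrho_*=\max_{1\le j\le\ell}\varrho_{-j}$. By (4),
$$
G_{\mathbf X\to\mathbf Y}(p)\ge\varrho_*^2/2. \tag{11}
$$
For $t\ge0$, the vector $y_0$ vanishes at $(X,t)$, so $\varrho_t=\sum_{i\le\ell}\alpha_i\varrho_{t-i}$. By induction, $\varrho_t\le A\varrho_*$ for all $t\ge0$.

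Let $z$ be a convex combination of $x_0,\dots,x_p$. Iterating the recursion of $\mathbf X$ gives
$$
z=\sum_{j=0}^{\ell-1}\lambda_jx_j+z',\qquad\lambda_j\ge0,\qquad S:=\sum_j\lambda_j\le1,
$$
where $z'$ is carried by the coordinates $(X,t)$ with $t\ge\ell$. Thus $z'$ is orthogonal to $y_0$ and to $x_0,\dots,x_{\ell-1}$. All inner products between the $x_j$ are non-negative, so
$$
0\le\langle y_0,z\rangle\le A\varrho_*S,\qquad\|z\|_2^2\ge\sum_j\lambda_j^2\ge S^2/\ell.
$$
Consequently,
$$
\frac{\langle y_0,z\rangle^2}{1+\|z\|_2^2}\le\frac{A^2\varrho_*^2S^2}{1+S^2/\ell}\le\frac\ell{\ell+1}A^2\varrho_*^2. \tag{12}
$$
Together with (11), this proves (5). Since $G_{\mathbf X\to\mathbf Y}(p)>0$, the model is correctly oriented when $A^2<(\ell+1)/(2\ell)$. This includes every model with $\ell=1$.

*The boundary value.* It suffices to show that (5) is strict when $\ell\ge2$ and $A>0$. Suppose that it is an equality. Then (11) is an equality with $\varrho_*>0$, and so is (12) for a maximizing $z$.

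Equality in (12) forces $\lambda_j=1/\ell$ for all $j$, pairwise orthogonality of $x_0,\dots,x_{\ell-1}$, and $\varrho_0=\varrho_1=A\varrho_*$. Since $\langle x_j,x_0\rangle\ge\alpha_j$, orthogonality gives $\alpha_1=\dots=\alpha_{\ell-1}=0$. Hence $\varrho_{-\ell}=\varrho_{1-\ell}=\varrho_*$.

The vector $(y_\ell+y_{\ell-1})/2$ then has inner product $\varrho_*$ with $x_0$, and its norm is less than one. This makes (11) strict, a contradiction.

*Sharpness.* Let $p=q$ and consider
$$
X_t=AX_{t-q}+\varepsilon_t^X,\qquad Y_t=\beta Y_{t-1}+X_{t-1}+\varepsilon_t^Y,\qquad\beta\uparrow1.
$$
Here $\langle x_0,x_t\rangle$ equals $A^{|t|/q}$ if $q$ divides $t$, and zero otherwise. With $C_\beta=N_X/N_Y$,
$$
\frac{\langle x_0,y_j\rangle}{C_\beta}=\sum_{i\ge1}\beta^{i-1}\langle x_0,x_{j-i}\rangle\longrightarrow
\begin{cases}1/(1-A),&1\le j\le q,\\ A/(1-A),&-q<j\le0.\end{cases}
$$
Also $\|y_1-y_0\|_2\le1-\beta+(N_X+1)/N_Y\to0$. So $\|z\|_2\to1$ uniformly over the convex hull in (4), and
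$$
G_{\mathbf X\to\mathbf Y}(q)/C_\beta^2\to\frac1{2(1-A)^2}.
$$
In the other direction, $z=(x_0+\dots+x_{q-1})/q$ has $\|z\|_2^2=1/q$. It gives
$$
\liminf G_{\mathbf Y\to\mathbf X}(q)/C_\beta^2\ge\frac q{q+1}\cdot\frac{A^2}{(1-A)^2}.
$$
In view of (5), the ratio of the two gains tends to $2qA^2/(q+1)$. ∎

### Proof of Theorem 5

*The direction $\mathbf Y\to\mathbf X$.* Let $v$ be a configuration with $\langle y_0,v\rangle\ge1$. Set its coordinates $(X,t)$, $t\ge1$, to zero. This does not increase the cost, and it changes neither $\langle y_0,v\rangle$ nor $\langle x_t,v\rangle$ for $t\le0$.

Afterwards, $\langle x_t,v\rangle=\sum_{i\le\ell}\alpha_i\langle x_{t-i},v\rangle$ for $t\ge1$. Since $A<1$ and $m\ge\ell-1$, induction gives
$$
\max_{t\in W_1}\langle x_t,v\rangle_+=\max_{t\in W_0}\langle x_t,v\rangle_+.
$$
Hence $\Delta_{\mathbf Y\to\mathbf X}=0$.

*The direction $\mathbf X\to\mathbf Y$, case 2.* The vector $x_0$ equals one at $(X,0)$ and is at most $A$ elsewhere. Every $y_t$ with $t\le0$ vanishes at $(X,0)$. The unit vector at this coordinate therefore gives $\kappa_{\mathbf X\to\mathbf Y}(W_0)=0$.

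If $\delta_j>0$, then $y_j$ is positive at $(X,0)$. For small $\lambda>0$, Lemma 2 applies to $x_0-\lambda y_j$ with some $c<1$. Thus $\kappa_{\mathbf X\to\mathbf Y}(W_1)>0$.

*Cases 1 and 3.* By case 2, we may assume $\nu>1$. Write $G=G_{\mathbf X\to\mathbf Y}$. Since $G(W_1)>0$, it suffices to prove
$$
G(W_0)\le A^rG(W_1). \tag{13}
$$
If $A=0$, the support of $x_0$ is disjoint from those of the $y_t$, $t\le0$, and so $G(W_0)=0$.

Let $A>0$, and put $f(x,z)=x^r-h^*(x-z)$ for $x,z\ge0$. This function is homogeneous of degree $r$, and $f(x,0)=0$. In case 3 it is also convex in $x$. Indeed, it is continuously differentiable, and its second derivative in $x$, divided by $r(r-1)$, equals
$$
x^{r-2}-(x-z)^{r-2}\quad(x>z),\qquad x^{r-2}-\omega^r(z-x)^{r-2}\quad(x<z).
$$
Both expressions are non-negative if $r=2$ and $\omega\le1$, or if $r\ge2$ and $\omega=0$.

Let $w$ be optimal for $W_0$, and put $z=\sum_{t\in W_0}w_ty_t$. Then
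$$
G(W_0)=\sum_{i\in\mathcal I}f(x_0(i),z(i))-|w|^r.
$$
The coordinate $(X,0)$ contributes nothing, because $z$ vanishes there. At every other coordinate, $x_0=\sum_{j\le\ell}(\alpha_j/A)\,Ax_{-j}$. Jensen's inequality and homogeneity give
$$
G(W_0)\le A^r\sum_{j\le\ell}\frac{\alpha_j}A\Big\{\sum_{i\in\mathcal I}f\Big(x_{-j}(i),\frac{z(i)}A\Big)-\Big|\frac wA\Big|^r\Big\}.
$$
In case 1 the outer sum has a single term, so convexity is not needed. By a time shift, the $j$th bracket is at most $G(W_0+j)$. This is at most $G(W_1)$, because $W_0+j\subset W_1$. This proves (13). ∎
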